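# ProbeSeg: Resolution-free Generalization for Pixel-level Long-tail Semantic Segmentation

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the *Intersection over Union (IoU)*, a few wrong pixels can ruin the score of a small object, however large the image is. Generalization bounds for such losses therefore grow with the number $k$ of pixels. We show that this dependence can be removed entirely. For every segmentation class of pixel-level dimension $d$ and every bounded monotone submodular loss of the set of wrong pixels, our learner *ProbeSeg* has excess risk $\widetilde{\mathcal O}(\sqrt{d/N})$ on $N$ images. The bound is agnostic and optimal up to logarithmic factors. It does not depend on the resolution, the class imbalance, or the dependence among the pixels of an image. It also covers the Dice loss, which is not submodular, and per-image mean IoU over $K$ classes, at the price of a factor $\sqrt K$. The main tool is a rule that fuses an ensemble of masks by conditioning on a few pixels before voting. Two lower bounds complete the picture. Every learner that returns a model from the class can be forced to pay $\sqrt{d\log k/N}$ for IoU, whatever training loss it uses. For the success rate at IoU $\ge 1/2$, and for maxima of additive losses, every learner needs $\Omega(d\log k)$ images in the worst case.

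## 1 Introduction

Semantic segmentation assigns a label to each of the $k$ pixels of an image. Its labels are long-tailed: an object of interest may occupy a tiny fraction of the pixels. Predictions are therefore scored by overlap measures such as IoU and Dice, and many training losses have been designed with these measures in mind [2, 3, 5]. Han et al. [1] asked for a theoretically grounded method in this setting and proposed a pixel-level AUC loss. The complexity term of their generalization bound has order $\tau\sqrt{\log(\tau Nk)/N}$, where $\tau$ measures imbalance. They read its mild dependence on $k$ as a sign that dense prediction is statistically cheap.

The available theory is of two kinds. Uniform convergence handles noisy labels and graded losses, but it pays for the number of outputs [1, 7, 8, 9]. Recent improper learners avoid this cost, but they treat losses that charge the same for one error as for many [12–16]. Such a loss says nothing when no model segments any image perfectly, which is the usual situation. This leaves the following question.

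> *Can one compete with the best model in a class, in IoU itself, with a number of images that depends on neither the resolution nor the imbalance?*

We show that one can, and that the property responsible is **submodularity**. We also show that no choice of training loss achieves this on its own. The learner has to output masks that its models do not produce.

The difficulty is that both standard ways of using an ensemble fail. A random member may overfit through a few false positives that no other member shares. A vote removes these, but it can be worse than every member by a constant. Our rule lies between the two. It draws a member, conditions the ensemble on that member's labels at some probe pixels, and repeats this a random number of times before voting. Submodularity lets us charge the cost of voting in one round to the labels that become certain in the next, and these charges telescope. The loss of the fused mask is then controlled by a test that reads few pixels, and such tests cannot overfit.

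The paper makes three contributions.

- We prove a resolution-free agnostic bound for all bounded monotone submodular losses, and for losses comparable to them (Theorem 1). To our knowledge, no such bound was known even for binary IoU.
- We show that learners restricted to the model class must pay for $\log k$ under IoU (Theorem 2).
- We show that Theorem 1 fails, for every learner, under thresholded IoU and under fractionally subadditive losses (Theorem 3).

The results concern sample complexity. We do not claim that ProbeSeg is computationally efficient.

## 2 Related Work

### 2.1 Losses for Semantic Segmentation

Yu and Blaschko [2] studied submodular losses of the set of wrong pixels and showed that the IoU loss is one of them. This underlies the Lovász hinge and the Lovász-softmax loss [3]. The Lovász hinge is inconsistent in general [4], and Dai and Li [5] give consistent plug-in rules for Dice and IoU under a conditional independence assumption. Han et al. [1] address the long tail through AUC optimization. Wang et al. [6] advocate computing IoU image by image, which reduces the bias towards large objects. We study these per-image metrics. Dataset-level mIoU, which pools counts before taking ratios, is not an average over images and is not treated here.

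### 2.2 Generalization with Many Outputs

Bounds for structured prediction typically depend on the size of the output [7, 8], or they assume weak dependence inside an example [10]. Multi-instance learning has a logarithmic dependence on the bag size [9]. Raman et al. [11] characterize multioutput learnability for a fixed number of outputs.

The closest results remove the dependence on size for all-or-nothing losses. Montasser et al. [12] showed that VC classes are robustly learnable for perturbation sets of any size, but only improperly. Montasser [13] obtained sample complexity linear in the VC dimension by bagging, including in the agnostic case, and Hanneke and Shaeiri [14] obtained optimal rates using binomial bagging. Li [15] proved the optimal length-independent bound for realizable exact-match learning of sequences; see also [16]. His theorem answers our question, without logarithmic factors, when some model is perfect on every image. Our subject is graded losses and imperfect models.

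We borrow several ideas. Bagging is due to Breiman [17], and its leave-one-out analysis for size-independent bounds appears in [13, 14]. Conditioning on random coordinates, analyzed by the entropy chain rule, comes from pinning and correlation rounding [18, 19]. The passage from leave-one-out bounds to high probability follows [20]. What is new is the fusion rule and its comparison with a test that reads few pixels (Lemmas 5 and 6).

## 3 Preliminaries

This section fixes the learning problem and the class of losses.

### 3.1 Learning Framework

An image $X$ has a finite set $P(X)$ of pixels, of any size. A *mask* is a map $P(X)\to[K]$, where $K\ge2$. We identify a mask with its graph, which is a set of *assignments* $(x,c)\in P(X)\times[K]$.

A model $h$ maps each image to a mask, so it is a $K$-class classifier on pairs $(X,x)$. We assume that the model class $\mathcal H$, viewed in this way, has Natarajan dimension at most $d$, where $d\geq1$. For $K=2$ this is the VC dimension. For example, $d$ does not depend on the image size when one architecture is applied to a fixed-size patch around each pixel.

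An example $z=(X,Y)$ consists of an image and its annotation. It determines a loss $\ell_z(M)\in[0,1]$ for each mask $M$. The training examples $z_1,\dots,z_N$ are i.i.d., with $N\ge2$. **Nothing is assumed about the pixels or labels within an example.** We write
$$L(h)=\mathbb E\,\ell_z(h(X)),\qquad L^*=\inf_{h\in\mathcal H}L(h).$$
For a randomized predictor, $L$ also averages over its randomness. All maps are assumed measurable, which is automatic when the set of examples is countable.

### 3.2 Submodular Losses

A set function $g$ is *monotone submodular* if each marginal $g(A\cup\{e\})-g(A)$ is nonnegative and nonincreasing in $A$. We always normalize $g(\emptyset)=0$. For a set $A$ of assignments, let $\mathrm{err}(A)$ be the set of pixels to which $A$ assigns some wrong label.

**Definition 1.** Let $\lambda\ge1$ be an integer. A loss is *$\lambda$-submodular* if each $\ell_z$ extends to a function $f$ on all sets of assignments, with values in $[0,1]$ and $f(\emptyset)=0$, such that for some monotone submodular $g$,
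$$g(B)-g(A)\le f(B)-f(A)\le\lambda\big(g(B)-g(A)\big)\qquad\text{for all }A\subseteq B.\tag{1}$$
The loss is *error-based* if one can take $g=g_0\circ\mathrm{err}$, with $g_0$ monotone submodular on sets of pixels. We put $\kappa=2$ for error-based losses and $\kappa=K$ otherwise.

Note that (1) makes $f$ monotone and gives $g\le f\le\lambda g$.

Let $F_c$ and $\hat F_c$ be the true and predicted regions of class $c$. Let $\omega_c\ge0$ be weights that sum to at most one and may depend on the annotation, such as uniform weights on the classes present. With $0/0=1$, the per-image overlap losses are
$$\ell_{iou}=\sum_c\omega_c\Big(1-\frac{|F_c\cap\hat F_c|}{|F_c\cup\hat F_c|}\Big),\qquad \ell_{dice}=\sum_c\omega_c\Big(1-\frac{2|F_c\cap\hat F_c|}{|F_c|+|\hat F_c|}\Big).$$
*Binary IoU* and *binary Dice* are the case $K=2$ with all weight on the foreground.

**Proposition 1.** *Every monotone submodular $[0,1]$-valued function of the set of wrong pixels is an error-based $1$-submodular loss. The loss $\ell_{iou}$ is $1$-submodular, and $\ell_{dice}$ is $4$-submodular.*

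The proof is in Appendix C. The first family includes the class-balanced pixel error, the exact-match loss, and the largest normalized distance from a wrong pixel to the true boundary.

## 4 Resolution-free Semantic Segmentation

ProbeSeg has two components: **(1) a half-sample ensemble** of empirical risk minimizers, and **(2) Probe Fusion**, which turns the ensemble's masks on a test image into one mask.

### 4.1 Half-sample Ensemble

Fix an empirical risk minimizer over $\mathcal H$ whose output depends only on the multiset of its examples. On the empty sample it returns any fixed model.

Given a sample $S$, keep each example independently with probability $1/2$ and minimize the empirical loss on those kept. Let $\mu_{S,X}$ be the law of the resulting mask on the image $X$. The predictor $\mathcal A(S)$ outputs $\mathrm{Fuse}(\mu_{S,X})$, where $\mathrm{Fuse}$ is defined in Section 4.3.

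On each test image, the ProbeSeg predictor $\hat h$ draws $t$ uniformly from $\{\lfloor N/2\rfloor+1,\dots,N\}$ and applies $\mathcal A(z_1,\dots,z_{t-1})$.

### 4.2 Generalization Bound

Uniform convergence over $\mathcal H$ cannot give a resolution-free bound, since Theorem 2 below rules out such a bound for empirical risk minimization. Our main result is the following. Its proof is in Appendix B.

**Theorem 1 (Generalization Bound for ProbeSeg).** *There is an absolute constant $C$ with the following property. Let $\mathcal H$ have Natarajan dimension at most $d$, and let the loss be $\lambda$-submodular. For every distribution of examples and every $\delta\in(0,1)$, with probability at least $1-\delta$ over the training set,*
$$L(\hat h)\le L^*+C\big(\sqrt{L^*\varepsilon}+\varepsilon\big),\qquad\text{where}\quad\varepsilon=\frac{\lambda\kappa\, d\,\ln^2(\lambda KdN)+\ln(1/\delta)}{N}.$$

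**Remark 1.** The excess risk is $\widetilde{\mathcal O}(\sqrt{d/N})$ for binary IoU, binary Dice, and every monotone submodular loss of the wrong pixels. For the $K$-class versions of IoU and Dice it is $\widetilde{\mathcal O}(\sqrt{Kd/N})$. The hidden factors involve neither the number of pixels nor the sizes of the objects. On one-pixel images, binary IoU and Dice are the zero-one loss. By the classical lower bound (Lemma 8), the rate $\sqrt{d/N}$ is therefore optimal up to logarithmic factors.

### 4.3 Probe Fusion

**Motivation.** Returning a random member of the ensemble is subject to Theorem 2. Voting fails for a different reason. Take three binary masks on three pixels, each wrong on a different pair. Each has pixel error $2/3$, and their vote is wrong everywhere.

We therefore first narrow the ensemble, so that its members nearly agree at any given pixel, and vote afterwards. The next proposition shows that the number of probes needed does not depend on the image size. Set
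$$\theta=\frac1{4K\lambda^2N},\qquad m=\Big(\frac{dK}{\theta^2}\Big)^2,\qquad a=2\lambda\kappa,\qquad J=\lceil a\ln N\rceil,\tag{2}$$
and let $\mathrm{Ent}$ denote Shannon entropy in nats.

**Proposition 2.** *Let $\mu$ be a law on $\{h(X):h\in\mathcal H\}$, and let $\tilde M\sim\mu$. There is a law $\pi(\mu)$ on lists $Q$ of $m$ pixels such that, for every pixel $x$,*
$$\mathbb E_{Q\sim\pi(\mu)}\,\mathrm{Ent}\big(\tilde M(x)\mid \tilde M(Q)\big)\le\theta^2 .$$

The proof is in Appendix C.

**Detailed Components.** The *vote* of a law on masks gives each pixel its most probable label, with ties broken in a fixed order.

> **Algorithm 1: $\mathrm{Fuse}(\mu)$**
>
> 1. Draw $\tilde M\sim\mu$ and set $\mu_0=\mu$.
> 2. For $j=1,\dots,J$, draw $Q_j\sim\pi(\mu_{j-1})$ with fresh randomness. Let $\mu_j$ be $\mu_{j-1}$ conditioned on agreeing with $\tilde M$ on $Q_j$.
> 3. Draw an independent $G\in\{1,2,\dots\}$ with $\mathbb P(G=s)=\frac1a(1-\frac1a)^{s-1}$.
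> 4. Output the vote of $\mu_{\max(J-G,\,0)}$.

**Discussions.** The probes read a mask of the ensemble and never the ground truth. Algorithm 1 depends on the loss only through $\lambda$ and $\kappa$, so one fusion rule serves all losses with the same parameters. The vote at a particular round may still be bad. The geometric step backwards makes the costs of all the rounds telescope.

## 5 Lower Bounds

This section shows that both leaving the model class and restricting the loss are necessary. Here $K=2$, and $c>0$ is an absolute constant. The proofs are in Appendix D.

### 5.1 Changing the Training Loss Is Not Enough

**Theorem 2.** *For all $d\ge1$ and $k\ge3$, there is a class $\mathcal H$ of VC dimension at most $d$, on images with $k$ pixels, with the following property. For every $N$ and every learner that outputs a possibly random $\hat h\in\mathcal H$, there is a distribution on which the binary IoU loss satisfies*
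$$\mathbb E\,L(\hat h)-L^*\ge c\min\Big\{1,\sqrt{d\ln k/N}\Big\}.$$

This applies to any combination of training loss, reweighting, sampling and augmentation that ends with a model in $\mathcal H$. In the construction, $k$ is also the ratio of image size to object size. Thus imbalance has a real cost for such learners and none for ProbeSeg.

### 5.2 Beyond Submodular Losses

A loss is *fractionally subadditive* if it is a maximum of nonnegative additive functions of the set of wrong pixels. This is the standard class just above the monotone submodular functions [22].

**Theorem 3.** *Consider either (a) the loss $\mathbf 1[\mathrm{IoU}<1/2]$, or (b) the fractionally subadditive loss (8) of Appendix D. For all $d\ge1$ and $k\ge12$, there is a class of VC dimension at most $d$, on images with $k$ pixels, with the following property. If $N\le c\,d\ln k$, then every learner, including improper and randomized ones, has $\mathbb E\,L(\hat h)-L^*\ge1/64$ on some distribution.*

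**Remark 2.** The obstruction in (a) is the jump. Let $\psi:[0,1]\to[0,1]$ be nondecreasing and $\Lambda$-Lipschitz with $\psi(0)=0$, and let $\gamma\in(0,1)$. The function $(1-\gamma)\psi(t)+\gamma t$ is within $\gamma$ of $\psi$, and its slopes lie in $[\gamma,\Lambda+1]$. Its composition with $\ell_{iou}$ is therefore $\lceil(\Lambda+1)/\gamma\rceil$-submodular. By Theorem 1, $\psi(\ell_{iou})$ can be learned to any accuracy from a number of images that does not depend on $k$.

## 6 Conclusion

For per-image IoU, Dice and all bounded monotone submodular losses, the number of images needed to compete with the best model depends on neither resolution nor imbalance. Achieving this requires leaving the model class, and it is impossible for thresholded IoU and for fractionally subadditive losses. We leave open whether the logarithms in Theorem 1 and the factor $\sqrt K$ for mean IoU are necessary, and whether an efficient fusion rule has the same guarantee.

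## References

[1] B. Han, Q. Xu, Z. Yang, S. Bao, P. Wen, Y. Jiang, Q. Huang. AUCSeg: AUC-oriented pixel-level long-tail semantic segmentation. NeurIPS, 2024.

[2] J. Yu, M. Blaschko. The Lovász hinge: A novel convex surrogate for submodular losses. IEEE TPAMI, 2020.

[3] M. Berman, A. Rannen Triki, M. Blaschko. The Lovász-softmax loss. CVPR, 2018.

[4] J. Finocchiaro, R. Frongillo, E. Nueve. The structured abstain problem and the Lovász hinge. COLT, 2022.

[5] B. Dai, C. Li. RankSEG: A consistent ranking-based framework for segmentation. JMLR, 2023.

[6] Z. Wang et al. Revisiting evaluation metrics for semantic segmentation. NeurIPS Datasets and Benchmarks, 2023.

[7] C. Cortes, V. Kuznetsov, M. Mohri, S. Yang. Structured prediction theory based on factor graph complexity. NeurIPS, 2016.

[8] S. Li, Y. Liu. Towards sharper generalization bounds for structured prediction. NeurIPS, 2021.

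[9] S. Sabato, N. Tishby. Multi-instance learning with any hypothesis class. JMLR, 2012.

[10] B. London, B. Huang, L. Getoor. Stability and generalization in structured prediction. JMLR, 2016.

[11] V. Raman, U. Subedi, A. Tewari. A characterization of multioutput learnability. arXiv:2301.02729.

[12] O. Montasser, S. Hanneke, N. Srebro. VC classes are adversarially robustly learnable, but only improperly. COLT, 2019.

[13] O. Montasser. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514.

[14] S. Hanneke, A. Shaeiri. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260.

[15] Z. Li. The optimal sample complexity of learning autoregressive chain-of-thought. arXiv:2607.07423.

[16] A. Altabaa, J. Lafferty, O. Montasser. Optimal autoregressive chain-of-thought learning via bagging. arXiv:2611.21597.

[17] L. Breiman. Bagging predictors. Machine Learning, 1996.

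[18] A. Montanari. Estimating random variables from random sparse observations. European Transactions on Telecommunications, 2008.

[19] P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA, 2012.

[20] I. Aden-Ali, Y. Cherapanamjeri, A. Shetty, N. Zhivotovskiy. Optimal PAC bounds without uniform convergence. FOCS, 2023.

[21] J. Edmonds. Submodular functions, matroids, and certain polyhedra. In Combinatorial Structures and Their Applications, 1970.

[22] U. Feige. On maximizing welfare when utility functions are subadditive. SIAM Journal on Computing, 2009.

[23] S. Shalev-Shwartz, S. Ben-David. Understanding Machine Learning. Cambridge University Press, 2014.

[24] T. Liang, A. Rakhlin, K. Sridharan. Learning with square loss: Localization through offset Rademacher complexity. COLT, 2015.

[25] L. Devroye, L. Györfi, G. Lugosi. A Probabilistic Theory of Pattern Recognition. Springer, 1996.

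## A Symbol Definitions

| Notation | Description |
|---|---|
| $N,\ K,\ k$ | Numbers of training images, classes and pixels |
| $d$ | Bound on the Natarajan dimension of $\mathcal H$ |
| $f,\ g,\ \lambda,\ \kappa$ | Extended loss, comparison function and parameters of Definition 1 |
| $\theta,\ m,\ a,\ J$ | Tolerance, probes per round, mean step back and number of rounds, from (2) |
| $\mu_j,\ V_j$ | Ensemble after $j$ rounds and its vote |
| $U_j,\ W_j$ | Assignments that are nearly certain at round $j$, or at some round up to $j$ |
| $\Gamma$ | $(J+1)\,d\ln(NmK^2)$ |

## B The Generalization Bound and Its Proof

### B.1 Preliminary Lemmas

The four lemmas of this subsection are standard.

**Lemma 1 (Natarajan's lemma [23, Lemma 29.4]).** *On any list of at most $s$ pairs $(X,x)$, where $s\ge1$, the class $\mathcal H$ realizes at most $(sK^2)^d$ labelings.*

**Lemma 2 ([21, 22]).** *Let $g$ be monotone submodular.*

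*(i) For an ordered set $W=\{e_1,\dots,e_s\}$, define the greedy weights*
$$w(e_i)=g(\{e_1,\dots,e_i\})-g(\{e_1,\dots,e_{i-1}\}),$$
*and put $w(A)=\sum_{e\in A}w(e)$. Then $w\ge0$, $w(W)=g(W)$, and $w(A)\le g(A)$ for all $A\subseteq W$.*

*(ii) Let $W$ and $V$ be fixed sets. If a random set $U$ contains each element of $V$ with probability at least $q$, then*
$$\mathbb E\,g(W\cup U)-g(W)\ge q\,\big(g(W\cup V)-g(W)\big).$$

*Proof.* For (i), the first two claims are immediate. For the third, add the elements of $A$ in order. By submodularity, the marginal of each is at least its greedy weight.

For (ii), let $w$ be greedy weights on $V$ for the monotone submodular function $g'=g(W\cup\cdot)-g(W)$. Then $g'(U)\ge g'(U\cap V)\ge w(U\cap V)$, and the last term has expectation at least $q\,g'(V)$. ∎

**Lemma 3 (Offset maximal inequality, cf. [24]).** *Let $\Phi\subset[0,1]^n$ be finite, let $\epsilon_1,\dots,\epsilon_n$ be independent uniform signs, and let $\alpha>0$. Then*
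$$\mathbb E\max_{v\in\Phi}\sum_i(\epsilon_i-\alpha)v_i\le\frac{\ln|\Phi|}{2\alpha}.$$

*Proof.* For each $v\in\Phi$,
$$\mathbb E\exp\Big(2\alpha\sum_i(\epsilon_i-\alpha)v_i\Big)\le\prod_i\exp(2\alpha^2v_i^2-2\alpha^2v_i)\le1.$$
Sum over $v$ and apply Jensen's inequality. ∎

**Lemma 4.** *Let $\xi_1,\dots,\xi_T\in[0,1]$ be adapted to a filtration, with conditional means $\bar\xi_t$ given the past. For $\alpha\in(0,1]$ and $\beta>0$, each of the following holds with probability at least $1-e^{-\beta}$:*
$$\sum_t\xi_t\le(1+\alpha)\sum_t\bar\xi_t+\frac\beta\alpha,\qquad(1-\alpha)\sum_t\bar\xi_t\le\sum_t\xi_t+\frac\beta\alpha .$$

*Proof.* For $s=\pm\alpha$ and $\xi\in[0,1]$, we have $e^{s\xi}\le1+(e^s-1)\xi\le1+(s+s^2)\xi$. Hence $\exp\big(s\sum_t\xi_t-(s+s^2)\sum_t\bar\xi_t\big)$ has expectation at most one. Apply Markov's inequality. ∎

### B.2 Key Lemmas

For Lemmas 5 and 6, fix an example $(X,Y)$, its functions $f$ and $g$, and a law $\mu$ on $\{h(X):h\in\mathcal H\}$.

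In Algorithm 1, let $\mathcal F_j$ be generated by the probes and the labels read in the first $j$ rounds. Each probe list depends only on earlier rounds and fresh randomness. Hence the conditional law of $\tilde M$ given $\mathcal F_j$ is $\mu_j$.

Let $p_j(x,c)$ be the $\mu_j$-probability that pixel $x$ has label $c$, and let $V_j$ be the vote of $\mu_j$. Define
$$U_j=\{(x,c):p_j(x,c)\ge1-\theta\},\qquad W_0=\emptyset,\qquad W_j=U_1\cup\dots\cup U_j .$$

The first key lemma bounds the loss of the fused mask by the loss of the nearly certain assignments, with no constant factor.

**Lemma 5.** $\mathbb E\,f(\mathrm{Fuse}(\mu))\le\mathbb E\,f(W_J)+1/N$.

*Proof.* **Step 1: likely labels often become certain.** Fix $j<J$ and a pixel $x$, and condition on $\mathcal F_j$.

Every probability vector $p$ satisfies $\mathrm{Ent}(p)\ge-\ln\max_cp_c\ge1-\max_cp_c$. Proposition 2, applied to $\mu_j$, therefore gives
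$$\mathbb E\big[1-\max_cp_{j+1}(x,c)\mid\mathcal F_j\big]\le\theta^2.$$
By Markov's inequality, $U_{j+1}$ assigns no label to $x$ with probability at most $\theta$.

Let $I\subseteq[K]$, and write $p_j(x,I)=\sum_{c\in I}p_j(x,c)$. If $U_{j+1}$ assigns $x$ a label outside $I$, then $p_{j+1}(x,I)\le\theta$. Since $p_j(x,I)=\mathbb E[p_{j+1}(x,I)\mid\mathcal F_j]$, we obtain
$$\mathbb P\big(U_{j+1}\text{ assigns }x\text{ a label in }I\mid\mathcal F_j\big)\ge p_j(x,I)-2\theta.\tag{3}$$

**Step 2: the next round pays for the vote.** We claim that
$$g(W_j\cup V_j)-g(W_j)\le2\kappa\,\mathbb E\big[g(W_{j+1})-g(W_j)\mid\mathcal F_j\big].\tag{4}$$
Note that $2\theta\le1/(2K)$, and that $W_j$ and $V_j$ are fixed given $\mathcal F_j$.

In the general case, each assignment in $V_j$ has probability at least $1/K$ under $\mu_j$. By (3), it belongs to $U_{j+1}$ with probability at least $1/(2K)$. Lemma 2(ii) gives (4) with $\kappa=K$.

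In the error-based case, let $x\in\mathrm{err}(V_j)$. The true label of $x$ lost the vote, so the set $I$ of wrong labels has $p_j(x,I)\ge1/2$. By (3), $x\in\mathrm{err}(U_{j+1})$ with probability at least $1/4$. Lemma 2(ii), applied to $g_0$ and the sets $\mathrm{err}(W_j)$, $\mathrm{err}(V_j)$ and $\mathrm{err}(U_{j+1})$, gives (4) with $\kappa=2$.

Using monotonicity of $f$, and (1) on both sides of (4), we get
$$f(V_j)-f(W_j)\le f(W_j\cup V_j)-f(W_j)\le a\,\mathbb E\big[f(W_{j+1})-f(W_j)\mid\mathcal F_j\big].$$
With $u_j=\mathbb E f(W_j)$ and $b=1-1/a$, taking expectations gives
$$\mathbb E f(V_j)\le a\,(u_{j+1}-bu_j).$$

**Step 3: telescoping.** For $0\le j<J$, the event $G=J-j$ has probability $b^{J-1-j}/a$. The event $G>J$ has probability $b^J\le e^{-J/a}\le1/N$. Since $f\le1$ and $u_0=0$,
$$\mathbb E f(\mathrm{Fuse}(\mu))\le\sum_{j=0}^{J-1}\big(b^{J-1-j}u_{j+1}-b^{J-j}u_j\big)+\frac1N=u_J+\frac1N.\qquad∎$$

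A *short test* is a randomized procedure that inspects a mask in at most $J+1$ adaptive rounds, reads at most $m$ pixels per round, and outputs a number in $[0,1]$.

**Lemma 6.** *There is a short test $\phi$, depending only on $\mu$, $f$ and $g$, such that:*

*(i) $\mathbb E\,\phi(M)\le f(M)$ for every mask $M$, whether or not it is in the support of $\mu$;*

*(ii) $\mathbb E\,f(\mathrm{Fuse}(\mu))\le\mathbb E\,\phi(\tilde M)+2/N$ for $\tilde M\sim\mu$.*

*Proof.* **The test.** On input $M$, run the $J$ rounds of Algorithm 1 from $\mu_0=\mu$, with $M$ in place of $\tilde M$. If a conditioning event has probability zero, output $0$.

Otherwise, let $W=W_J$. Order its elements by the round in which they first appear, breaking ties in a fixed order. Let $w$ be the greedy weights of $g$ for this order. If $g(W)=0$, output $0$; in this case $f(W)=0$ as well.

If $g(W)>0$, draw $\lambda$ assignments independently from $w/g(W)$ and read $M$ at their pixels. Output $f(W)$ if all of them belong to $M$, and output $0$ otherwise. Since $\lambda\le m$, the test is short.

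In this last case, put $\rho=w(W\setminus M)/g(W)$. Given $M$ and the first $J$ rounds, the expected output is $(1-\rho)^\lambda f(W)$.

**Proof of (i).** Only the last case needs an argument. Let $A=W\cap M$. Lemma 2(i) gives $g(A)\ge(1-\rho)g(W)$. By (1),
$$f(A)\ge(1-\rho)\,g(W),\qquad f(W)-f(A)\le\lambda\rho\,g(W).$$
Hence $(1-\rho)(f(W)-f(A))\le\lambda\rho f(A)$, that is,
$$(1-\rho)f(W)\le\big(1+(\lambda-1)\rho\big)f(A).$$
Moreover, $(1-\rho)^{\lambda-1}\big(1+(\lambda-1)\rho\big)\le e^{-(\lambda-1)\rho}e^{(\lambda-1)\rho}=1$. Therefore
$$(1-\rho)^\lambda f(W)\le f(A)\le f(M).$$

**Proof of (ii).** On input $\tilde M\sim\mu$, the first $J$ rounds are exactly those of Algorithm 1. Since $(1-\rho)^\lambda\ge1-\lambda\rho$ and $f(W)\le\lambda g(W)$,
$$\mathbb E\,\phi(\tilde M)\ge\mathbb E f(W_J)-\lambda^2\,\mathbb E\,w(W_J\setminus\tilde M).$$
By our choice of order, the set $W_j\setminus W_{j-1}$ and its weights are $\mathcal F_j$-measurable. Each of its elements lies in $U_j$, so it is missing from $\tilde M$ with probability at most $\theta$ given $\mathcal F_j$. Summing over $j$,
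$$\mathbb E\,w(W_J\setminus\tilde M)\le\theta\,\mathbb E\,w(W_J)=\theta\,\mathbb E\,g(W_J)\le\theta.$$
Since $\lambda^2\theta\le1/N$, the claim follows from Lemma 5. ∎

Write $\bar\ell_z(\mathcal A(S))$ for the loss of $\mathcal A(S)$ on $z$, averaged over the randomness of the fusion. Put $\Gamma=(J+1)\,d\ln(NmK^2)$.

**Lemma 7 (Leave-one-out bound).** *Let $S=(z_1,\dots,z_n)$ be any sample with $1\le n\le N$, and let $S^{-i}$ omit $z_i$. For every $h^*\in\mathcal H$ and $\alpha\in(0,1/2]$,*
$$\frac1n\sum_{i=1}^n\bar\ell_{z_i}\big(\mathcal A(S^{-i})\big)\le\frac{1+4\alpha}n\sum_{i=1}^n\ell_{z_i}(h^*(X_i))+\frac{2\Gamma}{\alpha n}+\frac2N .$$

*Proof.* Let $\sigma$ be uniform on $\{0,1\}^n$, and let $h_\sigma$ be the empirical risk minimizer on the examples with $\sigma_i=1$. The law of $h_\sigma(X_i)$ given $\sigma_i=0$ is $\mu_{S^{-i},X_i}$. Let $\phi_i$ be the test of Lemma 6 for this law and the example $z_i$.

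These tests depend on the fixed sample $S$ but not on $\sigma$. We draw their random seeds independently of $\sigma$. Define
$$R_{out}=\frac2n\,\mathbb E\sum_i(1-\sigma_i)\,\phi_i(h_\sigma(X_i)),\qquad R_{in}=\frac2n\,\mathbb E\sum_i\sigma_i\,\phi_i(h_\sigma(X_i)).$$
By Lemma 6(ii),
$$\frac1n\sum_i\bar\ell_{z_i}\big(\mathcal A(S^{-i})\big)\le R_{out}+\frac2N.\tag{5}$$
By Lemma 6(i) and the optimality of $h_\sigma$ on its subsample,
$$R_{in}\le\frac2n\,\mathbb E\sum_i\sigma_i\,\ell_{z_i}(h_\sigma(X_i))\le\frac2n\,\mathbb E\sum_i\sigma_i\,\ell_{z_i}(h^*(X_i))=\frac1n\sum_i\ell_{z_i}(h^*(X_i)).\tag{6}$$

It remains to compare $R_{out}$ with $R_{in}$. Fix the seeds, and run the $n$ tests in parallel on the masks of a model $h\in\mathcal H$. Given all earlier answers, the next round reads a determined list of at most $Nm$ pairs $(X_i,x)$. By Lemma 1, this round has at most $(NmK^2)^d$ possible answers. There are at most $J+1$ rounds, so the set
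$$\Phi=\big\{\big(\phi_i(h(X_i))\big)_{i\le n}:h\in\mathcal H\big\}$$
satisfies $\ln|\Phi|\le\Gamma$.

Apply Lemma 3 with $\epsilon_i=1-2\sigma_i$, noting that $\epsilon_i-\alpha=(1-\alpha)(1-\sigma_i)-(1+\alpha)\sigma_i$. Averaging over the seeds gives
$$(1-\alpha)R_{out}-(1+\alpha)R_{in}\le\frac{\Gamma}{\alpha n}.\tag{7}$$
For $\alpha\le1/2$ we have $\frac{1+\alpha}{1-\alpha}\le1+4\alpha$ and $\frac1{1-\alpha}\le2$. Combining (5), (6) and (7) proves the lemma. ∎

### B.3 Proof of the Main Result

**Theorem 1 (restated).** *With probability at least $1-\delta$, we have $L(\hat h)\le L^*+C(\sqrt{L^*\varepsilon}+\varepsilon)$, where $\varepsilon=\big(\lambda\kappa d\ln^2(\lambda KdN)+\ln(1/\delta)\big)/N$.*

*Proof.* Fix $h^*\in\mathcal H$ with $L(h^*)\le L^*+1/N$. Let $\beta=\ln(3N/\delta)$, and let $\alpha\in(0,1/2]$ be a deterministic number chosen below.

All sums over $t$ run over $\lfloor N/2\rfloor<t\le N$. There are $T\ge N/2$ such indices, and each exceeds $N/2$. Put $\xi_t=\bar\ell_{z_t}(\mathcal A(z_1,\dots,z_{t-1}))$.

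**Part 1: forward in time.** Given $z_1,\dots,z_{t-1}$, the mean of $\xi_t$ is $L(\mathcal A(z_1,\dots,z_{t-1}))$. The average of these means is $L(\hat h)$. By Lemma 4, with probability at least $1-e^{-\beta}$,
$$(1-\alpha)L(\hat h)\le\frac1T\sum_t\xi_t+\frac{2\beta}{\alpha N}.$$

**Part 2: backward in time.** Let $\mathcal G_t$ be generated by the multiset $\{z_1,\dots,z_t\}$ and by $z_{t+1},\dots,z_N$. These $\sigma$-fields grow as $t$ decreases. Since $\mathcal A$ ignores the order of its sample, $\xi_t$ is $\mathcal G_{t-1}$-measurable.

By exchangeability, $\bar\xi_t=\mathbb E[\xi_t\mid\mathcal G_t]$ is the leave-one-out average of Lemma 7 on the first $t$ examples. By Lemma 4 in reverse order, with probability at least $1-e^{-\beta}$,
$$\frac1T\sum_t\xi_t\le\frac{1+\alpha}T\sum_t\bar\xi_t+\frac{2\beta}{\alpha N}.$$

**Part 3: the comparator.** By Lemma 4 and a union bound, with probability at least $1-Ne^{-\beta}$, every $t$ in our range satisfies
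$$\frac1t\sum_{i\le t}\ell_{z_i}(h^*(X_i))\le(1+\alpha)L(h^*)+\frac{2\beta}{\alpha N}.$$
On this event, Lemma 7 gives
$$\bar\xi_t\le(1+4\alpha)\Big((1+\alpha)L(h^*)+\frac{2\beta}{\alpha N}\Big)+\frac{4\Gamma}{\alpha N}+\frac2N .$$

The three parts hold together with probability at least $1-(N+2)e^{-\beta}\ge1-\delta$. They give, for an absolute constant $C_1$,
$$L(\hat h)\le L^*+C_1\Big(\alpha L^*+\frac{\Gamma+\beta}{\alpha N}\Big).$$
By (2), $J+1=\mathcal O(\lambda\kappa\ln N)$ and $\ln(NmK^2)=\mathcal O(\ln(\lambda KdN))$. Hence $(\Gamma+\beta)/N=\mathcal O(\varepsilon)$. Taking $\alpha=\min\{1/2,\sqrt{\varepsilon/L^*}\}$, with $\alpha=1/2$ if $L^*=0$, finishes the proof. ∎

## C Proofs of the Propositions

**Proof of Proposition 1.** Suppose that each assignment is mapped to at most one pixel, and let $E(A)$ be the image of a set $A$. If $g_0$ is monotone submodular, so is $g_0\circ E$. Indeed, the marginal of an assignment is either identically zero or the marginal of one fixed pixel at $E(A)$. Taking $E=\mathrm{err}$ proves the first claim.

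For a region $F$, let $\Delta_F(E)=|E|/|F\cup E|$, with $\Delta_F(\emptyset)=0$. This is the IoU loss of a prediction that differs from $F$ exactly on $E$. We check that it is monotone submodular, as shown in [2].

If $F=\emptyset$, then $\Delta_F(E)=\mathbf 1[E\ne\emptyset]$. Otherwise, write $s=|F\cup E|$. A pixel of $E$ has marginal $0$, a pixel of $F\setminus E$ has marginal $1/s$, and any other pixel has marginal $|F\setminus E|/(s(s+1))$. In all cases the marginals are nonnegative and nonincreasing in $E$.

For a class $c$, let $E_c(A)$ consist of the pixels of $F_c$ to which $A$ assigns a label other than $c$, and the pixels outside $F_c$ to which $A$ assigns $c$. By the first paragraph, $g_c=\Delta_{F_c}\circ E_c$ is monotone submodular. So $f=g=\sum_c\omega_cg_c$ extends $\ell_{iou}$ and satisfies (1) with $\lambda=1$.

The Dice loss of class $c$ is $\psi(g_c)$, where $\psi(t)=t/(2-t)$. On $[0,1]$ we have $1/2\le\psi'\le2$. So $f=\sum_c\omega_c\psi(g_c)$ and $g=\frac12\sum_c\omega_cg_c$ satisfy (1) with $\lambda=4$. ∎

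**Proof of Proposition 2.** Let $\nu$ be any law on $P(X)$. Draw $x_1,x_2,\dots$ i.i.d. from $\nu$, and put
$$e_t=\mathbb E_{x_1,\dots,x_{t+1}}\,\mathrm{Ent}\big(\tilde M(x_{t+1})\mid\tilde M(x_1),\dots,\tilde M(x_t)\big).$$
Conditioning reduces entropy and the $x_i$ are exchangeable, so $e_t$ is nonincreasing. The chain rule and Lemma 1 give $e_0+\dots+e_{m-1}\le d\ln(mK^2)$. Since $2\ln y\le y$ for all $y>0$,
$$e_m\le\frac{2d\ln(K\sqrt m)}m\le\frac{dK}{\sqrt m}=\theta^2 .$$

Consider the finite zero-sum game in which one player chooses $Q\in P(X)^m$, the other chooses $x\in P(X)$, and the payoff is $\mathrm{Ent}(\tilde M(x)\mid\tilde M(Q))$. We have shown that every mixed strategy $\nu$ admits a response with expected payoff at most $\theta^2$. By von Neumann's minimax theorem, a single law on $Q$ achieves this against every $x$. ∎

## D Proofs of the Lower Bounds

In this appendix the labels are $0$ and $1$, and a mask is identified with its foreground. Images are padded to $k$ pixels with pixels that are background for the ground truth and for every model.

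### D.1 Proof of Theorem 2

**Lemma 8 (Classical minimax bound; see [25, Chapter 14] and [23, Chapter 28]).** *There is $c_0>0$ with the following property. For all $D,N\ge1$ and every possibly randomized learner, there is a distribution on $[D]\times\{0,1\}$ on which the learner's expected zero-one risk after $N$ examples exceeds that of the best function $[D]\to\{0,1\}$ by at least $c_0\min\{1,\sqrt{D/N}\}$.*

*Proof of Theorem 2.* As in [12], we give each model its own places to err. Let $q=\lfloor\log_2(k-1)\rfloor$. Take one image for each $(i,j,y)\in[d]\times[q]\times\{0,1\}$. Each image has a pixel $o$ and one pixel for each $u\in\{0,1\}^q$. Its true foreground is $\{o\}$.

The models are indexed by $(u^1,\dots,u^d)\in(\{0,1\}^q)^d$. On image $(i,j,y)$, the model predicts $\{o\}$ if $u^i_j=y$, and it predicts $\{o,u^i\}$ otherwise.

Among the images with first index $i$, the label of each pixel is either constant or of the form $\mathbf 1[u^i=u]$. No two such pixels are shattered, so the VC dimension is at most $d$.

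The IoU loss on image $(i,j,y)$ is $\frac12\mathbf 1[u^i_j\ne y]$. Choosing a model is therefore the same problem as learning a function $[d]\times[q]\to\{0,1\}$ under half the zero-one loss. Lemma 8 with $D=dq$ proves the theorem. ∎

### D.2 Proof of Theorem 3

Let $r\ge3$ be the largest odd integer with $4r\le k$. Both constructions use $d$ images and independent uniform secrets $u_1,\dots,u_d\in[2r]$.

To generate an example, pick an image $i$ uniformly, and pick a uniform $r$-subset $R\subset[2r]$ containing $u_i$. The annotation is a function of $R$ and of fresh randomness. Each $v\ne u_i$ lies in $R$ with probability $(r-1)/(2r-1)<1/2$.

**Lemma 9.** *If $N\le\frac d4\log_2r$, then for each $i$, every guess of $u_i$ from the sample is wrong with probability at least $3/8$.*

*Proof.* By Markov's inequality, with probability at least $3/4$ the number $N_i$ of examples on image $i$ is at most $\log_2r$. Condition on the sequence of images and on the other secrets.

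Given $u_i$, each set $R$ drawn on image $i$ has density $2\cdot\mathbf 1[u_i\in R]\le2$ with respect to the uniform law on $r$-subsets. Under that uniform law the sample is independent of $u_i$, so a guess succeeds with probability at most $1/(2r)$. Under the true law it therefore succeeds with probability at most $2^{N_i}/(2r)$. This is at most $1/2$ when $N_i\le\log_2r$. ∎

Below we define masks $M_u$, $u\in[2r]$, that form a class of VC dimension one. A model chooses one of them on each image, so the model class has VC dimension $d$. We bound the excess risk on average over the secrets, and some choice of secrets then attains the bound. Since $\log_2r$ is at least a constant multiple of $\ln k$, Lemma 9 applies for a suitable $c$.

*Proof of Theorem 3(a).* Write $r=2s+1$. Let $F_1$ and $F_2$ be sets of $s$ pixels that share exactly one pixel. Let $B=F_1\cup F_2$, so that $|B|=2s-1$. Add $2r$ further pixels indexed by $[2r]$, and put $M_u=B\cup\{u\}$.

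The true foreground is $F_1$, $F_2$ or $B\cup R$, each with probability $1/3$. These sets have sizes $s$, $s$ and $4s$. The mask $M_{u_i}$ has size $2s$ and IoU exactly $1/2$ with each of them. Thus $L^*=0$.

For any mask $M$, the condition $\mathrm{IoU}(M,F)\ge1/2$ is equivalent to $3|M\cap F|\ge|M|+|F|$. Suppose that it holds for both $F_1$ and $F_2$. Adding the two inequalities gives
$$3(|M\cap B|+1)\ge2|M\cap B|+2|M\setminus B|+2s,$$
and hence $|M\setminus B|\le1$. To reach IoU $1/2$ with $B\cup R$, the mask must contain at least $2s$ pixels of that set, and so a pixel of $R$.

Consequently, on image $i$, every mask with $M\setminus B\ne\{u_i\}$ has risk at least $1/6$. Either it fails on $F_1$ or $F_2$, or it fails on $B\cup R$ with probability at least $1/2$. By Lemma 9, the learner's expected risk is at least $\frac38\cdot\frac16=\frac1{16}$. ∎

*Proof of Theorem 3(b).* An annotation consists of a true mask and a list $\mathcal W$ of windows, each with one or two pixels. For a set $E$ of wrong pixels, the loss is
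$$\ell(E)=\max\Big\{\tfrac12\mathbf 1[E\ne\emptyset],\ \max_{D\in\mathcal W}\frac{|E\cap D|}{|D|}\Big\}.\tag{8}$$
This is a maximum of nonnegative additive functions, since $\mathbf 1[E\neq\emptyset]=\max_x\mathbf 1[x\in E]$. It equals
$$\tfrac12\mathbf 1[E\ne\emptyset]+\tfrac12\mathbf 1[\text{some window is entirely wrong}].$$

Each image has a strip of pixels $0,\dots,2r$, and five more pixels whose true labels are independent fair bits. For every mask, $E\ne\emptyset$ therefore has probability at least $31/32$. Let $M_u=\{0,\dots,u-1\}$.

On the strip, the annotation has one of three equally likely types.

- **End type.** The true foreground is $\{0\}$, and the windows are $\{0\}$ and $\{2r\}$.
- **Parity type $y\in\{0,1\}$.** The true foreground consists of the pixels congruent to $y$ modulo $2$. The windows are $\{j-1,j\}$ for all $j\in[2r]\setminus R$ with $j\equiv y \pmod 2$.

Say that a mask *descends at $j$* if it labels pixel $j-1$ with $1$ and pixel $j$ with $0$. A listed window $\{j-1,j\}$ is entirely wrong exactly when the mask descends at $j$. The mask $M_{u_i}$ is right on both windows of the end type, and it descends only at $u_i\in R$. Thus $L^*\le1/2$.

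A mask with no descent is wrong on a window of the end type. A mask that descends at some $j\ne u_i$ has an entirely wrong window with probability at least $\frac13\cdot\frac12$. So unless its only descent is at $u_i$, a mask has an entirely wrong window with probability at least $1/6$. By Lemma 9, the learner's expected risk is at least
$$\frac12\cdot\frac{31}{32}+\frac12\cdot\frac38\cdot\frac16=\frac12+\frac1{64}.\qquad∎$$
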